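\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\newcommand{\bm}{\mathbf}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\title{A short convergence proof for a projected descent method in nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Maleknia and Soleimani-damaneh recently introduced a projected descent method for weakly semismooth functions on polyhedra. Their main result concerns an infinite run of the method: the cluster points of two particular subsequences are stationary if there are infinitely many serious steps, and the last serious iterate is stationary otherwise. We give a short proof based on two observations. The subgradients collected in consecutive null steps are uniformly separated, and every other step decreases a single merit function. The proof treats both cases at once and applies to any locally Lipschitz function on any closed convex set. It shows that every cluster point of the whole sequence is stationary, which answers a question of those authors. Separately, we show by example that their inner subgradient search need not terminate, contrary to their claim, so that the run must be assumed infinite. We then give a modified method for which this assumption is unnecessary.

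\section{Introduction}
Many descent methods for nonsmooth, nonconvex optimization rest on Goldstein's observation \cite{Goldstein} that the shortest vector in the $\varepsilon$-subdifferential either certifies approximate stationarity or gives a direction of descent. Since this set is rarely available, it is replaced by the convex hull of a finite bundle of subgradients. A convergence proof must then control both the steps that move the iterate and those that only improve the bundle.

Consider the problem
\begin{equation}\label{problem}
\min\ f(\bm x)\quad\text{s.t.}\quad \bm x\in C,
\end{equation}
where $f:\R^n\to\R$ is locally Lipschitz and $C\subseteq\R^n$ is nonempty, closed, and convex. For $C=\R^n$, the bundle can be sampled at random \cite{BLO} or built by line searches, following Wolfe \cite{Wolfe} and Mifflin \cite{Mifflin}; see \cite{MY,MS23,Gebken} for later methods of the second kind. Kiwiel \cite{Kiwiel07,Kiwiel10} proved stationarity of all cluster points for unconstrained methods of both kinds. He had earlier treated linear constraints by keeping them in the direction-finding subproblem \cite{Kiwiel86}. Recent work on constrained problems includes projected subgradient methods for a special class of objectives \cite{KKL} and lower complexity bounds \cite{DY}.

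For weakly semismooth $f$ and polyhedral $C$, Maleknia and Soleimani-damaneh \cite{MS} compute the direction without regard to the constraints and project the trial points. Their main result \cite[Theorems 6.2 and 6.4]{MS}, restated below as Corollary~\ref{cor:source}, describes the infinite sequence that the method generates. Their proof, the only one we know of, makes three separate arguments: one for each of two subsequences when the serious steps are infinite in number, and one when they are finite in number. Its longest part \cite[Lemma 6.3]{MS} minimizes a quadratic upper bound to show that the norm of the shortest bundle vector contracts geometrically.

This note replaces the contraction estimate by the fact that a bounded subset of $\R^n$ contains no infinite uniformly separated set. It replaces the three arguments by one inequality for $f(\bm x_k)+\delta_k^2$, where $\delta_k$ is the current tolerance. The outcome, Theorem~\ref{thm:main}, has weaker hypotheses and a stronger conclusion than the original, and it settles the question in \cite[Remark 6.1]{MS}. No result of \cite{MS} is used. Neither device is new in itself. The separation argument is the classical one for cutting-plane methods \cite{Kelley}, applied here to subgradients, and merit functions of this form are used for trust-region methods \cite{CMS}.

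Whether the method always generates an infinite sequence is a separate matter. The analysis in \cite[Section 6]{MS} starts from such a sequence, relying on the claim \cite[Theorem 5.2]{MS} that the inner subgradient search terminates. That claim is false, even for a maximum of two linear functions on a box. We give a counterexample and then modify the direction and the line search, along the lines of \cite{Kiwiel86,Mifflin}, so that every iteration is finite and all the conclusions hold.

Section~\ref{sec:basic} fixes the notation, and Section~\ref{sec:stat} gives a criterion for stationarity. Section~\ref{sec:alg} recalls the method, and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:term}, on which that proof does not depend, contains the counterexample and the modification. Section~\ref{sec:end} closes the note.

\section{Basic Concepts}\label{sec:basic}
Throughout, $f$ and $C$ are as in \eqref{problem}, $\norm{\cdot}$ is the Euclidean norm, and $\mathcal B_\varepsilon(\bm x)$ is the closed ball of radius $\varepsilon$ about $\bm x$. We write $\partial f$ for the Clarke subdifferential and $f^\circ$ for the Clarke directional derivative, and put
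\[
\partial_\varepsilon f(\bm x):=\conv\bigcup_{\bm u\in\mathcal B_\varepsilon(\bm x)}\partial f(\bm u).
\]
We use three standard facts \cite[Propositions 2.1.1 and 2.1.2]{Clarke}: the map $\partial f$ is bounded on bounded sets; $\bxi^T\bm d\le f^\circ(\bm u;\bm d)$ whenever $\bxi\in\partial f(\bm u)$; and $f^\circ(\cdot\,;\bm d)$ is upper semicontinuous.

The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and a point $\bm y\in D$ equals $P_D(\bm x)$ exactly when
\begin{equation}\label{proj}
(\bm x-\bm y)^T(\bm z-\bm y)\le0,\quad\forall\,\bm z\in D.
\end{equation}

\section{Stationary Points and Projection Residuals}\label{sec:stat}
As in \cite{MS}, a point $\bm x^*\in C$ is \emph{stationary} if $f^\circ(\bm x^*;\bm z-\bm x^*)\ge0$ for all $\bm z\in C$. The following routine criterion corresponds to \cite[Lemma 5.4]{MS}.

\begin{lemma}\label{lem:limit}
Let $t>0$, $\bm x_j\in C$, $\bm g_j\in\partial_{\varepsilon_j}f(\bm x_j)$, and $\bm y_j:=P_C(\bm x_j-t\bm g_j)$. If $\bm x_j\to\bm x^*$, $\varepsilon_j\to0$, and $\bm x_j-\bm y_j\to\bm 0$, then $\bm x^*$ is stationary.
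\end{lemma}
\begin{proof}
Since $C$ is closed, $\bm x^*\in C$. Fix $\bm z\in C$ and put $\bm d:=\bm z-\bm x^*$. By \eqref{proj},
\[
t\,\bm g_j^T(\bm z-\bm y_j)\ge(\bm x_j-\bm y_j)^T(\bm z-\bm y_j)\to0.
\]
The $\bm g_j$ are bounded and $\bm y_j\to\bm x^*$, so $\liminf_j\bm g_j^T\bm d\ge0$. Each $\bm g_j$ is a convex combination of subgradients at points of $\mathcal B_{\varepsilon_j}(\bm x_j)$, so one of these points, say $\bm u_j$, satisfies $\bm g_j^T\bm d\le f^\circ(\bm u_j;\bm d)$. As $\bm u_j\to\bm x^*$, upper semicontinuity gives $f^\circ(\bm x^*;\bm d)\ge0$.
\end{proof}

\section{Description of the Algorithm}\label{sec:alg}
We recall \cite[Algorithm 3]{MS} with stopping tolerance zero, which is the setting of its convergence analysis. The parameters are $\varepsilon_0,\delta_0,\sigma,\hat t\in(0,1)$, $0<\beta<c<1$, and integers $S_{\max}>p\ge1$. Put $\tilde t:=\hat t^{\,S_{\max}/p}\in(0,1)$. The method starts from $\bm x_0\in C$ and a bundle $G_0:=\{\bxi_0\}$ with $\bxi_0\in\partial f(\bm x_0)$.

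Iteration $k$ computes $\bm g_k:=P_{\conv G_k}(\bm 0)$ and the residual
\begin{equation}\label{residual}
w_k:=\norm{\bm x_k-P_C(\bm x_k-\tilde t\bm g_k)}/\tilde t.
\end{equation}
These are denoted by $\bm g_k^*$ and $\norm{W(\tilde t,k)}$ in \cite{MS}. One of three steps follows.

\begin{description}
\item[Reduction step.] If $w_k\le\delta_k$, then $\varepsilon_{k+1}:=\sigma\varepsilon_k$ and $\delta_{k+1}:=\sigma\delta_k$.

\item[Serious step.] If $w_k>\delta_k$, put $\bm d_k:=-\bm g_k/\norm{\bm g_k}$ and
\[
C_k:=\{\bm x\in C:\norm{\bm x-\bm x_k}_\infty\le\varepsilon_k/\sqrt n\}\subseteq\mathcal B_{\varepsilon_k}(\bm x_k).
\]
For $s=0,\ldots,S_{\max}$, let $t:=\hat t^{\,s/p}\ge\tilde t$, and let $\bm y$ be the projection of $\bm x_k+t\bm d_k$ onto $C$ (onto $C_k$ if $s=p$). The new iterate $\bm x_{k+1}$ is the first such $\bm y$ with
\begin{equation}\label{armijo}
f(\bm y)\le f(\bm x_k)-\beta t w_k^2.
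\end{equation}

\item[Null step.] If $w_k>\delta_k$ and no trial point satisfies \eqref{armijo}, a search \cite[Algorithm 2]{MS} evaluates subgradients of $f$ at points of $C_k$ until it finds one, $\bxi_{k+1}$, with
\begin{equation}\label{cut}
\bxi_{k+1}^T\bm d_k\ge-c\norm{\bm g_k}.
\end{equation}
Then $G_{k+1}:=G_k\cup\{\bxi_{k+1}\}$. How the search chooses its points will not matter.
\end{description}

After a reduction step or a serious step, the bundle is reset to $G_{k+1}:=\{\bxi_{k+1}\}$ with $\bxi_{k+1}\in\partial f(\bm x_{k+1})$. Each of $\bm x_k,\varepsilon_k,\delta_k$ is carried over unless an update is stated. Reduction steps are also called null steps in \cite{MS}, but we keep the two names apart.

By induction, $\bm x_k\in C$ and $\conv G_k\subseteq\partial_{\varepsilon_k}f(\bm x_k)$. The values $f(\bm x_k)$ are nonincreasing, and $\varepsilon_k/\delta_k$ is constant. Nonexpansiveness of $P_C$ gives $w_k\le\norm{\bm g_k}$, so $\bm d_k$ is defined whenever it is needed. We call a run \emph{infinite} if it generates $\bm x_k$ for every $k\ge0$.

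\section{Convergence Analysis}\label{sec:conv}
As in \cite[Section 6]{MS}, we consider an infinite run. Let $K$ and $K^*$ be the sets of indices of the serious steps and the reduction steps, respectively, and put $J:=K\cup K^*$.

\begin{lemma}\label{lem:null}
The set $J$ is infinite.
\end{lemma}
\begin{proof}
Let step $k$ be null and let $\bxi\in G_k$. Applying \eqref{proj} to $\bm g_k=P_{\conv G_k}(\bm 0)$ gives $\bxi^T\bm d_k\le-\norm{\bm g_k}$. Together with \eqref{cut} and $\norm{\bm g_k}\ge w_k>\delta_k$, this yields
\begin{equation}\label{separation}
\norm{\bxi_{k+1}-\bxi}\ge(\bxi_{k+1}-\bxi)^T\bm d_k>(1-c)\delta_k,\quad\forall\,\bxi\in G_k.
\end{equation}
If all steps $k\ge m$ were null, then $\bm x_k,\varepsilon_k,\delta_k$ would stay fixed and the bundle would only grow. The bounded set $\partial_{\varepsilon_m}f(\bm x_m)$ would then contain infinitely many points $\bxi_{m+1},\bxi_{m+2},\ldots$ at mutual distances greater than $(1-c)\delta_m$, which is impossible.
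\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be locally Lipschitz and let $C$ be nonempty, closed, and convex. If $\bm x^*$ is a cluster point of an infinite run $\{\bm x_k\}$, then $\bm x^*$ is stationary, $f(\bm x_k)\downarrow f(\bm x^*)$, and $\varepsilon_k,\delta_k\downarrow0$.
\end{theorem}
\begin{proof}
Monotonicity and continuity give $f(\bm x_k)\downarrow f(\bm x^*)$. Hence the nonincreasing sequence $\Phi_k:=f(\bm x_k)+\delta_k^2$ converges. A reduction step has $\delta_k\ge w_k$ and lowers $\Phi_k$ by $(1-\sigma^2)\delta_k^2$. A serious step has $w_k>\delta_k$ and lowers $\Phi_k$ by at least $\beta\tilde t w_k^2$. Thus
\begin{equation}\label{merit}
\Phi_k-\Phi_{k+1}\ge\min\{1-\sigma^2,\beta\tilde t\,\}\,\max\{w_k,\delta_k\}^2,\quad\forall\,k\in J.
\end{equation}
It follows that $w_k\to0$ and $\delta_k\to0$ along the infinite set $J$. Since $\delta_k$ is monotone and $\varepsilon_k/\delta_k$ is constant, $\varepsilon_k,\delta_k\downarrow0$.

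Null steps do not move the iterate, so $\bm x_k=\bm x_j$ for the first $j\in J$ with $j\ge k$. Therefore $\bm x^*$ is the limit of a subsequence of $\{\bm x_j\}_{j\in J}$. Lemma~\ref{lem:limit} applies to this subsequence with $t=\tilde t$.
\end{proof}

The main result of \cite{MS} is the following statement for weakly semismooth $f$ and polyhedral $C$.

\begin{corollary}[{\cite[Theorems 6.2 and 6.4]{MS}}]\label{cor:source}
Let $\{\bm x_k\}$ be an infinite run.
\begin{itemize}
\item[(i)] Suppose that $K$ is infinite and $\{\bm x\in C:f(\bm x)\le f(\bm x_0)\}$ is bounded. Then all cluster points of $\{\bm x_k\}_{k\in K^*}$ and of $\{\bm x_k\}_{k\in K}$ are stationary, and $f(\bm x_k)\downarrow f(\bm x^*)$ for some stationary point $\bm x^*$.
\item[(ii)] Suppose that $K$ is finite, and let $\bar k:=\max(K\cup\{0\})$. Then $\bm x_{\bar k+1}$ is stationary.
\end{itemize}
In both cases, $K^*$ is infinite.
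\end{corollary}
\begin{proof}
In (i) the sequence is bounded, and in (ii) it is eventually equal to $\bm x_{\bar k+1}$. In either case it has a cluster point, and Theorem~\ref{thm:main} applies to each of its cluster points. The set $K^*$ is infinite because $\delta_k\downarrow0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} gives a positive answer to the question in \cite[Remark 6.1]{MS}, namely whether every cluster point of the whole sequence is stationary. The reason is elementary: deleting the null steps does not change the set of cluster points.
\end{remark}

\section{Termination of the Subgradient Search}\label{sec:term}
The proof of the main result is complete. We now examine the premise that the run is infinite. It holds automatically in part (i) of Corollary~\ref{cor:source}, but not in part (ii).

Recall that $f$ is \emph{weakly semismooth} if, for all $\bm z,\bm d\in\R^n$, the numbers $\bxi^T\bm d$ with $\bxi\in\partial f(\bm z+h\bm d)$ have a limit as $h\downarrow0$. By Lebourg's mean value theorem \cite[Theorem 2.3.7]{Clarke}, the quotient $(f(\bm z+h\bm d)-f(\bm z))/h$ equals $\bxi^T\bm d$ for some $\bxi\in\partial f(\bm z+h'\bm d)$ with $0<h'<h$. The limit is therefore the directional derivative $f'(\bm z;\bm d)$.

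\subsection{A Counterexample}
\begin{proposition}\label{prop:example}
Let $\bm a:=(1,0,1)^T$, $\bm b:=(0,1,2)^T$, and
\[
f(\bm x):=\max\{\bm a^T\bm x,\bm b^T\bm x\},\qquad C:=[-1,1]^2\times[0,1].
\]
For any admissible parameters, take $\bm x_0:=(\eta,0,0)^T$ with $0<\eta<\beta\tilde t$. Then $\bm x_0$ is not stationary, and the subgradient search is called at $k=0$ and never terminates.
\end{proposition}
\begin{proof}
Near $\bm x_0$ we have $f(\bm x)=\bm a^T\bm x$. Hence $f^\circ(\bm x_0;\bm 0-\bm x_0)=-\eta<0$, and $\bm x_0$ is not stationary. Also $\bm g_0=\bm a$ and $P_C(\bm x_0-\tilde t\bm a)=(\eta-\tilde t,0,0)^T$, so $w_0=1>\delta_0$ and $\bm d_0=-\bm a/\sqrt2$.

The sets $C$ and $C_0$ are boxes, so the projections act coordinatewise and every trial point $\bm y$ has $y_2=y_3=0$. Thus $f(\bm y)\ge0>\eta-\beta\tilde t$, and \eqref{armijo} fails for every trial step. Every subgradient $\bxi$ of $f$, at any point, lies in the segment $[\bm a,\bm b]$. Since $\bm a^T\bm a=\bm b^T\bm a=2$, we get $\bxi^T\bm d_0=-\sqrt2<-c\norm{\bm g_0}$. So \eqref{cut} never holds.
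\end{proof}

Here $f$ is convex and piecewise linear, hence weakly semismooth, and $C$ is a compact polyhedron. The example therefore contradicts \cite[Theorem 5.2]{MS}. The proof given there identifies a directional derivative of $f\circ P_{C_k}$ with $\lim_i\bxi_i^T\bm d_k$, but the $\bxi_i$ are subgradients of $f$, not of $f\circ P_{C_k}$.

The example also shows that a run with finitely many serious steps can stall at a nonstationary point, so Corollary~\ref{cor:source}(ii) does not extend to all runs. Changing only the subgradient search would not help, because $\bm a$ remains the shortest vector however the bundle is enlarged.

\subsection{A Modified Method}
Following \cite{Kiwiel86}, we put the constraint into the subproblem. Let $\bm y_k$ be the unique solution of
\[
\min_{\bm y\in C}\ \max_{\bxi\in G_k}\bxi^T(\bm y-\bm x_k)+\frac1{2\tilde t}\norm{\bm y-\bm x_k}^2.
\]
The optimality condition of this convex problem provides a convex combination $\bm g_k$ of the vectors $\bxi\in G_k$ attaining the maximum at $\bm y_k$ such that
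\[
\big(\bm g_k+(\bm y_k-\bm x_k)/\tilde t\,\big)^T(\bm z-\bm y_k)\ge0,\quad\forall\,\bm z\in C.
\]
We use this $\bm g_k$ in \eqref{residual}. By \eqref{proj}, $\bm y_k=P_C(\bm x_k-\tilde t\bm g_k)$, so $w_k=\norm{\bm y_k-\bm x_k}/\tilde t$. Reduction steps and bundle updates are as before.

If $w_k>\delta_k$, put $\bm d_k:=(\bm y_k-\bm x_k)/\norm{\bm y_k-\bm x_k}$. Taking $\bm z=\bm x_k$ above gives
\begin{equation}\label{model}
\bxi^T\bm d_k\le\bm g_k^T\bm d_k\le-w_k,\quad\forall\,\bxi\in G_k.
\end{equation}
Let $t_k:=\min\{\varepsilon_k,\tilde t\delta_k\}$. Since $t_k\le\norm{\bm y_k-\bm x_k}$, the points $\bm x_k+t\bm d_k$ with $0\le t\le t_k$ lie in $C\cap\mathcal B_{\varepsilon_k}(\bm x_k)$. Define
\[
q(t):=f(\bm x_k+t\bm d_k)-f(\bm x_k)+\beta t w_k.
\]
If $q(t_k)\le0$, take the serious step $\bm x_{k+1}:=\bm x_k+t_k\bm d_k$. Otherwise take a null step, using the following form of Mifflin's bisection \cite{Mifflin}. Start with $[l,u]:=[0,t_k]$. Evaluate some $\bxi\in\partial f(\bm x_k+u\bm d_k)$, and stop with $\bxi_{k+1}:=\bxi$ if $\bxi^T\bm d_k\ge-cw_k$. If this test fails, replace $[l,u]$ by the half for which $q(l)\le0<q(u)$ still holds, and repeat.

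\begin{theorem}\label{thm:modified}
Let $f$ be weakly semismooth and let $C$ be nonempty, closed, and convex. Then every run of the modified method is infinite, and Theorem~\ref{thm:main} and Corollary~\ref{cor:source} hold for it.
\end{theorem}
\begin{proof}
Suppose that a bisection does not stop. Its intervals $[l_i,u_i]$ shrink to a point $\bar t$, and continuity gives $q(\bar t)\le0<q(u_i)$. Hence $u_i>\bar t$, and the difference quotients between $\bar t$ and $u_i$ give
\[
f'(\bm x_k+\bar t\bm d_k;\bm d_k)\ge-\beta w_k>-cw_k.
\]
By weak semismoothness, the tested values $\bxi^T\bm d_k$ converge to this derivative. The stopping test is then eventually met, a contradiction. So the run is infinite. The stopping test and \eqref{model} imply \eqref{separation}, and thus Lemma~\ref{lem:null} remains valid.

Let $\bm x^*$ be a cluster point, so that $f(\bm x_k)\downarrow f(\bm x^*)$. If $K^*$ were finite, then $\beta t_k\delta_k$ would eventually be a positive constant, and each later serious step would lower $f$ by at least this amount. Then $K$ would be finite too, contrary to Lemma~\ref{lem:null}. Hence $K^*$ is infinite, $\varepsilon_k,\delta_k\downarrow0$, and $\liminf_k w_k=0$.

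The last step adapts an argument of Kiwiel \cite{Kiwiel07}. Suppose that $\bm x^*$ is not stationary. By Lemma~\ref{lem:limit}, there is $\rho>0$ such that, for all large $k$,
\begin{equation}\label{near}
\norm{\bm x_k-\bm x^*}<\rho\quad\Longrightarrow\quad w_k\ge\rho.
\end{equation}
Put $r_k:=\min\{\norm{\bm x_k-\bm x^*},\rho\}$ and $\Psi_k:=f(\bm x_k)+\beta\rho r_k$. Only serious steps change $\Psi_k$, so consider one with $k$ large. If $r_k=\rho$, neither term of $\Psi_k$ increases. If $r_k<\rho$, then $r_{k+1}\le r_k+t_k$, while $f$ falls by at least $\beta\rho t_k$. Thus $\Psi_k$ is eventually nonincreasing. A subsequence of it tends to $f(\bm x^*)$, so the whole sequence does, and $r_k\to0$. Now \eqref{near} gives $w_k\ge\rho$ for all large $k$, contradicting $\liminf_kw_k=0$. The corollary follows as before.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
The convergence theorem of \cite{MS} follows from the two inequalities \eqref{separation} and \eqref{merit} and a passage to the limit. The separation argument is qualitative: the bound it gives on the number of consecutive null steps grows exponentially with $n$, whereas the contraction estimate of \cite{MS} gives a bound independent of $n$. The theorem requires no such bound.

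Weak semismoothness is needed only to make the subgradient search finite. Once that search runs along a feasible segment, no differentiability of the projection is involved, and $C$ need not be polyhedral. The modified method pays for this with a constrained subproblem at each iteration, and we have not tested it numerically.

\end{document}
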